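# An Arrhenius Law for the Time to Failure of Hybrid Systems with Smooth Return Maps and Bounded Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid system whose parameters are redrawn at every reset can be certified never to fail, as long as the amplitude of the uncertainty stays within a margin. This paper determines how long the system survives when that margin is exceeded by a small amount $\delta$. We consider smooth, locally invertible return maps, in any dimension, that can recover to a nominal state and satisfy stated nondegeneracy conditions.

As $\delta\downarrow0$, the logarithm of the mean time to failure is asymptotic to $\kappa$ times the value of a deterministic optimal control problem whose running cost is a logarithmic barrier. Here $\kappa=m$ for $m$ parameters uniform in a box, and $\kappa=(n+1)/2$ for parameters uniform in a ball of the state dimension $n$. Neither hyperbolicity nor regularity of the reachable set is assumed.

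It follows that the mean time to failure is at least $\exp(c\log^2(1/\delta))$. For uncertainty in a ball, we bound the coefficient of $\log^2(1/\delta)$ by Lyapunov exponents on the boundary of the backwards reachable set, and give conditions under which this bound is exact. Four examples illustrate the results, including the rimless wheel.

## 1 Introduction

Two kinds of guarantee are sought for a legged robot on uneven ground. The first is absolute: no admissible terrain makes it fall. Mohan, Shia and Vasudevan [1] approach this question through the *uncertain backwards reachable set* (BRS) of a hybrid system whose parameters are redrawn at each reset. The second guarantee is statistical: the robot falls eventually, but only after very many steps. Byl and Tedrake [2] proposed the mean of this number as the measure of a gait's stability.

The two descriptions meet at the largest amplitude of uncertainty that the BRS can certify. Just above it the certificate says nothing, and failures are too rare to simulate. One would like to know what a worst-case guarantee is worth when its assumed bound is slightly wrong.

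For small Gaussian noise, the corresponding question is answered by Freidlin–Wentzell theory [3, 4]: the logarithm of the exit time is proportional to a minimal action. That theory does not apply here, because the noise is bounded and does not tend to zero. Supermartingale certificates [5] bound the failure probability of a given system, but do not identify its asymptotics.

The loss of invariant sets under bounded noise has been studied qualitatively in [6, 7], and the dynamics on their boundaries in [8]. Zmarrou and Homburg [6] proved that escape times of random diffeomorphisms grow faster than every power of the distance to the bifurcation. In the physics literature, Rodrigues, Grebogi and de Moura [9] argued instead for a universal power law. The sharper results known to us are one-dimensional or linear. Olicón-Méndez [10] estimates escape times near a fold of an interval map. Lamb, Olicón-Méndez and Rasmussen [11] determine the tails of one-dimensional stationary densities. Linear systems lead to small deviations of weighted sums, where squared logarithms are classical [12].

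This paper proves a law of Freidlin–Wentzell type for bounded uncertainty in every dimension. Let $\tau$ be the number of steps until failure, and let the amplitude $\sigma$ decrease to the margin. For smooth return maps that satisfy Assumptions 3 and 4 below,

$$\log \mathbb E\tau\ \sim\ \kappa\,\inf\sum_k\Big(1+\log\frac{\sigma}{\sigma-\|\theta_k\|}\Big),$$

where the infimum is over the parameter sequences that cause failure. The dynamics may be chaotic, and the mechanism by which invariance is lost need not be known. The law covers a single uncertain parameter, such as a terrain height, acting on a state of any dimension. For these systems it replaces superpolynomial growth by an asymptotic equivalent, and it excludes a power law.

Section 2 introduces the systems and assumptions. Section 3 proves the law. Section 4 relates it to reachable sets with a finite horizon, and Section 5 evaluates it through Lyapunov exponents. Section 6 contains examples and Section 7 concludes. The Appendix collects the lemmas used to modify paths.

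## 2 Preliminaries

This section fixes the notation, the class of systems and the problem.

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants. The letters $c,C$ denote positive constants that do not depend on the amplitude $\sigma$. They may depend on auxiliary quantities that have already been fixed.

### 2.2 Return Maps of Quasi-Uncertain Hybrid Systems

In the quasi-uncertain systems of [1], a parameter is drawn at each reset and held until the next one. If the guard is crossed transversally, the state after a reset is a smooth function of the state after the previous reset and of the parameter. We work directly with this function.

**Definition 1.** A *system* consists of a $C^2$ map $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, a compact safe set $D\subset\mathbb R^n$, and a nominal state $\bar x\in D$. It evolves by

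$$x_{k+1}=F(x_k,\theta_k),\qquad x_0=\bar x,$$

and fails at $\tau=\min\{k\mid x_k\notin D\}$. The $\theta_k$ are independent and identically distributed on $\Theta_\sigma=\{\|\theta\|\le\sigma\}$. Two cases are considered:

- **Box.** $\|\cdot\|$ is the maximum norm, $m$ is arbitrary, and the *components* $\theta^i$ of $\theta$ are its $d=m$ coordinates.
- **Ball.** $\|\cdot\|$ is the Euclidean norm, $m=n$, and $\theta$ has $d=1$ component, namely itself.

The density of $\theta_k$ lies between two constant multiples of $\prod_i(\sigma-|\theta^i|)^\zeta$, for some $\zeta\ge0$. We set

$$\kappa=m(1+\zeta)\ \text{ for a box},\qquad \kappa=\frac{n+1}2+\zeta\ \text{ for a ball}.$$

The uniform distribution has $\zeta=0$.

A *path* is a deterministic sequence with $x_{k+1}=F(x_k,\theta_k)$. Its *amplitude* is $\sup_k\|\theta_k\|$. It is *confined* if all its states, except possibly the last, lie in $D$. It is *failing* if its last state lies outside $D$. A failing path becomes confined when it is cut at its first exit.

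The *slack* of a component is $\sigma-|\theta_k^i|$. The slack of a step is $h_k=\sigma-\|\theta_k\|$, and the slack of a path is $\min_kh_k$.

**Example 2 (Rimless wheel).** The stance angle obeys $\ddot\beta=\sin\beta$ until $\beta=\gamma+\alpha+\theta$. At that impact, $\beta$ decreases by the spoke angle $2\alpha$ and $\dot\beta$ is multiplied by $\cos2\alpha$. This is the reset of [2]; it agrees with that of [1] when $\theta=0$. The energy $x=\frac12\dot\beta^2+\cos\beta-1$ has the return map

$$F(x,\theta)=x\cos^22\alpha+b(\theta),$$

$$b(\theta)=\big(1-\cos(\alpha+\gamma+\theta)\big)\cos^22\alpha-\big(1-\cos(\alpha-\gamma-\theta)\big).$$

The wheel cannot pass over its stance spoke if $x<0$.

### 2.3 Problem Description

Let $X_N(\sigma)$ be the set of states in $D$ from which every $N$-step path of amplitude at most $\sigma$ stays in $D$. This is the uncertain BRS with target $D$ and with the horizon counted in resets. Put $X_\infty(\sigma)=\bigcap_NX_N(\sigma)$ and

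$$\sigma_*=\sup\{\sigma\mid \bar x\in X_\infty(\sigma)\},\qquad X=X_\infty(\sigma_*).$$

We suppose that $0<\sigma_*<\infty$. The set $X$ is compact and $F(X\times\Theta_{\sigma_*})\subset X$. Failure is an open condition. Hence $\bar x\in X$, and every state outside $X$ starts a failing path of amplitude less than $\sigma_*$.

Our objective is to find the growth of $\mathbb E\tau$ as

$$\delta=\sigma-\sigma_*\downarrow0,\qquad L=\log(1/\delta)\to\infty.$$

Every statement below is for sufficiently small $\delta$, under the next two assumptions.

**Assumption 3.** The complement of $D$ is a union of open balls of one radius. From every state of $X$, some path with at least one step and amplitude less than $\sigma_*$ ends at $\bar x$.

The first condition holds for convex sets and for finite intersections of compact $C^2$ domains. The second says that $X$ contains only one gait.

An *extremal* is a confined path of amplitude at most $\sigma_*$, together with nonzero vectors $p_k=D_xF^\top p_{k+1}$, such that $\theta_k$ maximizes $\vartheta\mapsto p_{k+1}^\top D_\theta F\,\vartheta$ over $\Theta_{\sigma_*}$. Derivatives are evaluated at $(x_k,\theta_k)$. Step $k$ is *singular* if some component of $D_\theta F^\top p_{k+1}$ vanishes.

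In the ball case, for $\theta\neq0$ and invertible derivatives, define unit vectors $\nu,\xi$ and numbers $g,\Lambda>0$, all functions of $(x,\theta)$, by

$$g\nu=D_\theta F^{-\top}\theta/|\theta|,\qquad \Lambda\xi=D_xF^\top\nu.\tag{1}$$

**Assumption 4.** $D_xF$ is invertible on $D\times\Theta_{\sigma_*}$. In addition:

- **Box.** The largest fraction of singular steps in an extremal of length $T$ tends to zero as $T\to\infty$.
- **Ball.** $D_\theta F$ is invertible on $D\times\Theta_{\sigma_*}$. If $n\ge2$, then for each $x\in D$ the map $\xi(x,\cdot)$ is a local diffeomorphism from the sphere $|\theta|=\sigma_*$ to the unit sphere.

**Remark 5.** The ball condition holds whenever $F(x,\theta)=f(x)+G\theta$, with $f$ a local diffeomorphism and $G$ invertible. It implies that no step is singular. Section 6.2 gives an open class of systems that satisfy the box condition. Some such condition is needed, since a parameter that does not enter $F$ would change $\kappa$ without changing $\tau$.

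## 3 Problem Formulation

In this section the time to failure is reduced to a deterministic problem. Define the *action*

$$\mathcal A(\sigma)=\inf\sum_k\Big(1+\log\frac\sigma{h_k}\Big),\tag{2}$$

where the infimum is over failing paths from $\bar x$ with positive slack.

**Theorem 6.** Under Assumptions 3 and 4, as $\delta\downarrow0$,

$$\log\mathbb E\tau\sim\kappa\,\mathcal A(\sigma),\qquad\text{and}\qquad \frac{\log\tau}{\kappa\,\mathcal A(\sigma)}\to1\ \text{ in probability}.$$

The BRS depends on the distribution only through its support. By Theorem 6, the leading term of $\log\mathbb E\tau$ depends on one further number, $\zeta$.

The proof has a primal half, which constructs many failing trajectories, and a dual half, which constructs a Lyapunov function. They are joined by a truncated action. For small $\eta>0$, give each step the *truncated cost*

$$\frac1d\sum_{i=1}^d\max\Big\{0,\ \log\frac{\eta}{\sigma-|\theta^i|}\Big\}.$$

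Let $U(z)$ be the infimum of the total truncated cost over confined paths from $\bar x$ to $z$ with at least one step and positive slack. Put $\mathcal A_\eta=\inf_{z\notin D}U(z)$. Then $\mathcal A_\eta\le\mathcal A$.

We always take $\eta\le\min\{\eta_0,\sigma_*/2\}$, where $\eta_0$, $\rho_0$ and $k_0$ are the constants of Lemma 14. In particular, $U=0$ on $B(\bar x,\rho_0)$.

### 3.1 The primal bound

A *$T$-blocked path* is a path divided into consecutive blocks $0,\dots,J$. Block $0$ has between $T$ and $2T$ steps, and every other block has $T$ steps.

**Lemma 7.** Fix $\epsilon\in(0,1/4)$ and $\eta$. For all large $T$, and then all small $s>0$, there are a $T$-blocked path from $\bar x$ and numbers $r_j\le s$, with $r_0\ge s/4$, such that:

1. block $j$ has slack at least $r_j$, and is a small perturbation of a confined path;
2. the ball of radius $cr_J$ about the last state misses $D$, with $c$ independent of $s$;
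3. the number $S=T\sum_j\log(1/r_j)$ satisfies $(1-2\epsilon)S\le\mathcal A_\eta+C$.

*Proof.* Take a confined failing path of truncated cost at most $\mathcal A_\eta+1$. Prepend copies of a loop at $\bar x$ with slack at least $\eta_0$ (Lemma 14), of total length at least $2T$. This adds no truncated cost. Divide the path into blocks, starting from its end. Block $0$ then consists of steps of the loop, and we put $r_0=\eta_0$.

Apply Lemma 16 to each other block. It becomes a block with the same endpoints and slack at least some $r_j$. The truncated cost of the original block is at least $(1-\epsilon)T\log(c\eta/r_j)$. If $s$ is small and $r_j<s$, this is at least $(1-2\epsilon)T\log(1/r_j)$.

Now apply Lemma 15. It keeps some of the blocks with $r_j<s$, and at most $Cs^{-n}$ other blocks, including block $0$. Those other blocks have slack at least $s/2$, and we reset their $r_j$ to $s/2$. They contribute a constant to $S$, which proves item 3.

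The last state lies in one of the exterior balls of Assumption 3. By Lemma 13 we can move it a distance at most $2cr_J$, so that item 2 holds and the last block keeps slack $r_J/2$. Halving $r_J$ changes $S$ by a constant. ∎

**Lemma 8.** If $s$ is small enough in terms of $T$, then

$$\log\mathbb E\tau\le\Big(\kappa+\frac{2n+1}T\Big)S+C.$$

*Proof.* Start the system anywhere in $D$. By Lemma 14, with probability at least $c$ it fails or comes within $cr_0$ of $\bar x$ in $k_0$ steps.

From there, require it to end block $j$ within $c\min(r_j,r_{j+1})$ of the path of Lemma 7, where $r_{J+1}=r_J$. If it does so for every block, it fails. Each $r_j$ occurs in at most two of these radii. Lemma 17 and the Markov property therefore show that failure occurs within $k_0+(J+2)T$ steps with probability at least

$$q=c\prod_{j=0}^J\big(c_T\,r_j^{\kappa T+2n}\big).$$

Here $c_T$ does not depend on $s$, and the extra steps of block $0$ are absorbed in $c$.

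The bound holds from every state of $D$, so $\mathbb E\tau\le(k_0+(J+2)T)/q\le C2^{J}/q$. Taking $s\le c_T/2$ gives the claim. ∎

### 3.2 The dual bound

In the ball case we use the following expansion. Let $z=F(x,\theta)$, with $x$ in or near $D$ and $\sigma_*/4\le|\theta|\le\sigma$. For small $y,y'$, the implicit function theorem gives $\theta'$ with $F(x+y,\theta')=z+y'$ and

$$|\theta'|=|\theta|+g\,(\nu\cdot y'-\Lambda\,\xi\cdot y)+O(|y|^2+|y'|^2).\tag{3}$$

The error is uniform, and $g,\Lambda$ are bounded above and away from zero. This has two consequences.

**(G1)** There is a ball of a fixed radius, with $z$ on its boundary and outward normal $\nu$ there, whose points are all reached from $x$ with $|\theta'|\le|\theta|$.

Indeed, take $y=0$ in (3). The set $\{\nu\cdot y'+C|y'|^2\le0\}$ is such a ball.

**(G2)** Suppose that $x$ lies on the boundary of a ball of that radius, with outward normal $u$. Then $z$ is reached from a point of this ball with $|\theta'|\le|\theta|-c|\xi-u|^2$.

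Indeed, take $y'=0$ and $y=t(\xi-u)$, with $t$ a small constant. The point $x+y$ lies in the ball, and $\xi\cdot y=t|\xi-u|^2/2$.

**Lemma 9.** For every $\kappa'\in(0,\kappa)$ there is $\eta>0$ such that, for all $t\ge0$,

$$\mathbb P(\tau\le t)\le(2+t)\,e^{-\kappa'\mathcal A_\eta}.$$

*Proof.* We may assume $\mathcal A_\eta>0$. Let $U(x)<\mathcal A_\eta$, so that $x\in D$, and put

$$\Delta=\max\{0,\ U(F(x,\theta))-U(x)\}.$$

We first show that, uniformly in $x$ and $\sigma$,

$$\mathbb E e^{\kappa'\Delta}\to1\quad\text{as }\eta\to0.\tag{4}$$

In the box case, $\Delta$ is at most the truncated cost of $\theta$. Hence $\mathbb Ee^{\kappa'\Delta}-1$ is at most a constant times the integral of $\prod_i(\sigma-|\theta^i|)^{\zeta-\kappa'/m}$ over the parameters of slack less than $\eta$. The exponent exceeds $-1$, which gives (4).

In the ball case, let $U(x)<a<\mathcal A_\eta$, and take a path to $x$ of truncated cost less than $a$. Applying (G1) to its last step shows that $x$ lies on the boundary of a ball of fixed radius on which $U<a$. If that step has $|\theta|<\sigma_*/4$, the same is true because all nearby parameters have truncated cost zero. The ball lies in $D$, since $a<\mathcal A_\eta$. Let $u$ be its outward normal at $x$.

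Let $v\ge0$ and $h=\eta e^{-v}$. If $U(F(x,\theta))\ge a+v$, then $F(x,\theta)$ cannot be reached from this ball with slack $h$. By (G2),

$$\sigma-|\theta|<h\qquad\text{and}\qquad|\xi(x,\theta)-u|\le C\sqrt h.$$

By Assumption 4 and compactness, the second condition selects an area at most $Ch^{(n-1)/2}$ on each sphere of radius near $\sigma_*$. The two conditions together have probability at most $Ch^{1+\zeta+(n-1)/2}=Ch^\kappa$. Letting $a\downarrow U(x)$ gives

$$\mathbb P(\Delta>v)\le C\eta^\kappa e^{-\kappa v},$$

and (4) follows.

Stop the system at the first time $\tau'$ at which $U\ge\mathcal A_\eta$. Then $\tau'\le\tau$. Put

$$V_k=\exp\big(\kappa'\min\{U(x_{k\wedge\tau'}),\mathcal A_\eta\}\big).$$

Condition on the past at a time $k<\tau'$. Let $Z\ge1$ be the product of the factors $e^{\kappa'\Delta}$ over the next $k_0$ steps, up to the stopping time. Then $V_{k+k_0}\le V_kZ$.

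The event in Lemma 14(2), with $\rho=\rho_0$, has probability at least some $p>0$ that is independent of $\eta$. On this event every step has truncated cost zero, so $U$ does not increase and the system stays in $D$. It therefore visits $B(\bar x,\rho_0)$, and $V_{k+k_0}=1$.

By (4), we can choose $\eta$ so that $\mathbb EZ\le1+p$. The conditional expectation of $V_{k+k_0}$ is then at most

$$1+V_k(\mathbb EZ-p)\le1+V_k.$$

Since $V_0=1$, we obtain $\mathbb EV_{jk_0}\le1+j$. Markov's inequality with $j=\lceil t\rceil$ completes the proof. ∎

*Proof of Theorem 6.* Fix $\epsilon$, and choose $\eta$ by Lemma 9 with $\kappa'=(1-\epsilon)\kappa$. Then take $T\ge(2n+1)/\epsilon$ large and $s$ small. Each step in block $j$ of the path of Lemma 7 contributes at most $(1+\epsilon)\log(1/r_j)$ to (2). Hence

$$(1-2\epsilon)S-C\le\mathcal A_\eta\le\mathcal A\le(1+\epsilon)S+C.$$

The deterministic estimate (5) below gives $\mathcal A\to\infty$. For small $\delta$, the numbers $S$, $\mathcal A_\eta$ and $\mathcal A$ therefore agree up to factors $1+O(\epsilon)$.

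Lemma 8 now gives $\log\mathbb E\tau\le(1+O(\epsilon))\kappa\mathcal A$. By Markov's inequality, a bound of the same form holds for $\log\tau$ with probability tending to one. Lemma 9 gives $\log\tau\ge(1-2\epsilon)\kappa\mathcal A_\eta$ with probability tending to one, which also bounds $\mathbb E\tau$ from below. Finally, let $\epsilon\to0$. ∎

## 4 Evaluation from Reachable Sets

In this section the action is estimated from reachable sets with a finite horizon. Let $N(\sigma)$ be the first $N$ for which $\bar x\notin X_N(\sigma)$.

**Theorem 10.** Under Assumptions 3 and 4,

$$c\max\{L^2,\ N(\sigma)\log N(\sigma)\}\le\mathcal A(\sigma)\le C\,N(\sigma_*+\delta/2)\,L.\tag{5}$$

Consequently $\mathbb E\tau\ge\exp(cL^2)$, and:

- if $N(\sigma)=O(L)$, then $\log\mathbb E\tau\asymp L^2$;
- if $N(\sigma)\asymp\delta^{-a}$ with $a>0$, then $\log\mathbb E\tau\asymp\delta^{-a}L$.

*Proof.* The consequences follow from (5) and Theorem 6. A shortest failing path of amplitude at most $\sigma_*+\delta/2$ has slack at least $\delta/2$. This gives the upper bound in (5).

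For the lower bounds, consider any confined failing path from $\bar x$ with positive slack. Let $K$ be its first time outside $X$, and put $\phi_k=\operatorname{dist}(x_k,\mathbb R^n\setminus X)$. Then $\phi_K=0$, and $\phi_0\ge\rho_0$ by Lemma 14. With $\ell$ as in Lemma 13, we claim that

$$\phi_k\le C(\phi_{k+1}+\delta)\quad(k<K),\qquad\min_{k\le j<k+\ell}h_j\le C\phi_{k+\ell}+\delta\quad(k+\ell\le K).\tag{6}$$

For the first inequality, let $\theta^\circ$ be the projection of $\theta_k$ onto $\Theta_{\sigma_*}$. The local diffeomorphism $F(\cdot,\theta^\circ)$ maps $B(x_k,\phi_k)$ into $X$. The image contains a ball of radius $c\phi_k$ whose center is within $C\delta$ of $x_{k+1}$.

For the second, suppose that the $\ell$ steps have slack $h>\delta$. By Lemma 13, a ball of radius $c(h-\delta)$ about $x_{k+\ell}$ is reachable from $x_k\in X$ with amplitude at most $\sigma_*$. This ball therefore lies in $X$.

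The first inequality gives $\phi_{K-j}\le C^j\delta$. Hence $K\ge cL$, and $\phi_{K-j}\le\sqrt\delta$ for $j\le cL$. By the second inequality, every $\ell$ consecutive steps in this range include one that costs at least $L/2-C$. Thus $\mathcal A\ge cL^2$, and also $N(\sigma)\to\infty$.

Finally, divide a confined failing path of action at most $\mathcal A+1$ into blocks with $T=\ell$. At most $(\mathcal A+1)/\log(\sigma/s)$ blocks have slack less than $s$. Lemma 15 shortens the path and gives

$$N(\sigma)\le Cs^{-n}+\frac{C(\mathcal A+1)}{\log(\sigma/s)}.$$

The choice $s=N(\sigma)^{-1/(2n)}$ yields the remaining bound. ∎

In particular, a simulation from $\bar x$ whose length is polynomial in $1/\delta$ observes no failure, with probability tending to one.

## 5 Extensions

For uncertainty in a ball, which includes $n=m=1$, the coefficient of $L^2$ can be identified. This section treats only that case.

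A *boundary execution* is a path of amplitude at most $\sigma_*$ whose states all lie in $\partial X$. The map $F$ is open in each argument. Hence, for $x\in X$ and $|\theta|\le\sigma_*$,

$$F(x,\theta)\in\partial X\quad\Longrightarrow\quad x\in\partial X\ \text{ and }\ |\theta|=\sigma_*.\tag{7}$$

Boundary executions of every length exist, as limits of the steps preceding time $K$ in the proof of Theorem 10. Along them, the number $\Lambda$ in (1) is the multiplier normal to the boundary. Define the largest rates of contraction and of expansion by

$$\chi_-=\lim_{k\to\infty}\frac1k\max\sum_{j<k}\log\frac1{\Lambda_j},\qquad\chi_+=\lim_{k\to\infty}\frac1k\max\sum_{j<k}\log\Lambda_j.$$

The maxima are over $k$-step boundary executions, and the limits exist by subadditivity. We read $1/\chi_\pm$ as $\infty$ if $\chi_\pm\le0$. Let $M\subset X$ be the closure of the set of states reachable from $\bar x$ with amplitude less than $\sigma_*$.

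**Theorem 11.** Consider the ball case, under Assumptions 3 and 4.

**(a)** One always has

$$\liminf_{\delta\downarrow0}\frac{\log\mathbb E\tau}{L^2}\ge\frac\kappa{2\chi_-}.$$

Suppose that $\chi_->0$, and that some boundary execution in $M$ has an infinite past, ends on $\partial D$, and has backward average of $\log(1/\Lambda)$ equal to $\chi_-$. Then the limit exists and equality holds.

**(b)** If no boundary execution with an infinite past ends on $\partial D$, then

$$\liminf_{\delta\downarrow0}\frac{\log\mathbb E\tau}{L^2}\ge\frac\kappa2\Big(\frac1{\chi_-}+\frac1{\chi_+}\Big).$$

Suppose in addition that $\chi_\pm>0$, and that some doubly infinite boundary execution in $M$ has backward average of $\log(1/\Lambda)$ equal to $\chi_-$ and forward average of $\log\Lambda$ equal to $\chi_+$. Then the limit exists and equality holds.

Equality in (a) describes a gait that reaches the safety constraint. Equality in (b) describes a gait that reaches the edge of its basin inside the safe set.

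*Proof.* By Theorem 6 it suffices to estimate $\mathcal A$. Fix a small $\epsilon>0$. There are $\rho,C$ such that any $j$ consecutive steps whose states lie within $\rho$ of $\partial X$ satisfy

$$\prod\Lambda_k^{-1}\le Ce^{(\chi_-+\epsilon)j},\qquad\prod\Lambda_k\le Ce^{(\chi_++\epsilon)j}.\tag{8}$$

To see this, cut the steps into pieces of a fixed large length. By compactness, each piece is close to a boundary execution when $\rho$ and $\delta$ are small.

*Lower bound in (a).* Take a confined failing path, with $K$ and $\phi_k$ as in (6). Here $\ell=1$. Suppose that $k<K$ and that $\phi_{k+1}$ is small. By (6), so are $\phi_k$ and $h_k$.

The point $x_k+\phi_k\xi_k$ lies in $X$. By (3), it reaches every point within $(1-\epsilon)\Lambda_k\phi_k-C\delta$ of $x_{k+1}$ with amplitude at most $\sigma_*$. Therefore

$$\phi_k\le\frac{\phi_{k+1}+C\delta}{(1-\epsilon)\Lambda_k}.$$

Let $\chi>\max\{\chi_-,0\}$, and take $\epsilon$ small in terms of $\chi$. The state $x_K$ is within $C\delta$ of $\partial X$, and $\phi_K=0$. Backward induction with (8) and (6) gives

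$$\phi_{K-j}+h_{K-j}\le C\delta e^{\chi j}\qquad\text{for }1\le j\le(L-C)/\chi.$$

The path contains all these steps, because $\phi_0\ge\rho_0$. Their total cost is at least $\sum_j(L-\chi j-C)=L^2/(2\chi)-O(L)$.

*Lower bound in (b).* Put $\psi_k=\operatorname{dist}(x_k,X)$. Let $K_2$ be the first time at which $\psi_k\ge\rho$ or $x_k\notin D$.

If $\rho$ and $\delta$ are small, then $\psi_{K_2}\ge\rho$. Otherwise, let $\rho,\delta\to0$ and use $K_2\ge K\ge cL$. A limit of the paths is then an execution in $X$ with an infinite past that ends on $\partial D$. By (7) it is a boundary execution, contrary to the hypothesis.

Let $K_1\ge K-1$ be the last time before $K_2$ at which the path is in $X$. For $K_1\le k<K_2$, choose $y$ with $x_k+y\in X$ and $|y|=\psi_k$. The state $x_{k+1}\notin X$ cannot be reached from $x_k+y$ with amplitude at most $\sigma_*$. Lemma 13 therefore gives $h_k\le C\psi_k+\delta$. Applying (3) with $y'=-((1+\epsilon)\Lambda_k\psi_k+C\delta)\nu_k$ gives

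$$\psi_{k+1}\le(1+\epsilon)\Lambda_k\psi_k+C\delta.$$

Let $\chi>\max\{\chi_+,0\}$, again with $\epsilon$ small. By (8), $\psi_{K_1+j}\le C\delta e^{\chi j}$. Hence $K_2-K_1\ge(L-C)/\chi$, and the steps with $K_1<k<K_2$ cost at least $L^2/(2\chi)-O(L)$. They are disjoint from the steps counted in (a).

*Upper bounds.* Let $(z_k,\vartheta_k)$ be the execution in the hypothesis, ending at $z_0$ in case (a). Put $u_{k+1}=\nu(z_k,\vartheta_k)$. By (G1), $X$ contains a ball with outward normal $u_k$ at $z_k$. By (G2) and (7), $\xi(z_k,\vartheta_k)=u_k$.

Consider the states $z_k+t_ku_k$, where

$$t_{-1}=-c\delta,\qquad t_0=c\delta,\qquad t_{k+1}=\Lambda_k(t_k-\epsilon|t_k|)\quad(k\ne-1).$$

Continue backward, and in case (b) also forward, for as long as $|t_k|\le\rho$, with $\rho$ small in terms of $\epsilon$. By (3), these states form a path whose step $k$ has slack at least $c|t_k|$. Moreover,

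$$\log|t_{-j}|=-L+\big(\chi_--\log(1+\epsilon)\big)j+o(j)+O(1).$$

The backward part therefore costs $(1+O(\epsilon)+o(1))L^2/(2\chi_-)$. In the same way, the forward part costs $(1+O(\epsilon)+o(1))L^2/(2\chi_+)$.

It remains to connect the ends at bounded cost. The first state has $-\rho\le t_k\le-c\rho$. By (3), it is reached with slack bounded below from every point in a ball of fixed radius about $z_{k-1}\in M$. A fixed finite set of states, each reachable from $\bar x$ with amplitude less than $\sigma_*$, meets every such ball.

In case (a), Assumption 3 provides an exterior ball of $D$ at $z_0$. It must be tangent to the interior ball there, so $z_0+t_0u_0\notin D$.

In case (b), the last state has $c\rho\le t_k\le\rho$. By (3), it reaches a ball of fixed radius about $z_{k+1}\in\partial X$ with slack bounded below. A fixed finite set of points outside $X$ meets every such ball. Each of these points starts a failing path of amplitude less than $\sigma_*$.

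Letting $\epsilon\to0$ completes the proof. ∎

**Corollary 12.** In the setting of Theorem 11, suppose that $M$ meets $\partial D$. Suppose also that, up to a shift, there is only one doubly infinite boundary execution, and that it has period $P$ and $\Lambda_*=\Lambda_1\cdots\Lambda_P<1$. Then

$$\log\mathbb E\tau\sim\frac{\kappa P}{2\log(1/\Lambda_*)}\,\log^2\frac1\delta.$$

*Proof.* By Assumption 3 and compactness, every point of $M$ has a predecessor in $M$. By (7), a point of $M\cap\partial D$ therefore ends a boundary execution in $M$ with an infinite past.

By compactness again, $P$ consecutive steps far from the ends of any boundary execution are close to the periodic one. Thus $\chi_-$ and the backward average both equal $\log(1/\Lambda_*)/P$, and Theorem 11(a) applies. ∎

## 6 Examples

The following examples show different ways in which the margin is reached. In all of them the parameters are uniformly distributed.

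### 6.1 Rimless Wheel on Uneven Terrain

Take Example 2 with $\alpha=0.4$ and $\gamma=0.2$, the values used in [1]. Let $D=[0,1]$, and let $\bar x$ be the fixed point of $F(\cdot,0)$. We have $b'>0$ on $[-0.2,0.2]$, and $b(-\sigma_*)=0$ for

$$\sigma_*=\gamma-2\arctan\big(\tan(\alpha/2)\tan^2\alpha\big)\approx0.128.$$

Since $F(1,\sigma_*)<1$, this is the margin, and $X=D$. Both assumptions hold, because $F(\cdot,0)$ is an invertible contraction and $b'>0$.

The only boundary execution is $x=0$, $\theta=-\sigma_*$. It lies in $M$ and has multiplier $\cos^22\alpha$. Corollary 12 gives

$$\log\mathbb E\tau\sim\frac{\log^2(1/\delta)}{4\log(1/\cos2\alpha)}\approx0.69\,\log^2(1/\delta).$$

### 6.2 One Parameter Acting on Many States

Let $F=Ax+b\theta$, with $\theta$ scalar and $(A,b)$ controllable. Suppose that the eigenvalues $a_i$ of $A$ have distinct moduli in $(0,1)$. We first check the box condition, for this map and for every map that is $C^1$-close to it.

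In the eigenbasis of $A^\top$, the function $\sum_ip_i^2\log|a_i|/\sum_ip_i^2$ increases strictly under $p\mapsto A^\top p$, except on the coordinate axes. Choose finitely many closely spaced levels, all different from the numbers $\log|a_i|$. For the perturbed map, a sequence of costates crosses each level at most once, and it crosses one at every step taken away from the axes. Near the axes, $b\cdot p\neq0$ by controllability. The number of singular steps is therefore bounded.

For the linear map, take $\bar x=0$, and let $D$ be the intersection of $\{|v\cdot x|\le1\}$ with a sufficiently large ball. Suppose that $w_j=|v^\top A^jb|\sim ce^{-\chi j}$. Then $\sigma_*=1/\sum_jw_j$. Number the steps from the end. An $N$-step failing path with slacks $h_j$ exists exactly when

$$\sum_{j<N}w_jh_j+\sigma\sum_{j\ge N}w_j<\delta/\sigma_*.$$

For each $N$, problem (2) is thus a convex program. The constraint forces $N\ge L/\chi-C$, and $h_j\le C\delta e^{\chi j}$ for large $j$. It is satisfied by $N=\lceil L/\chi+C\rceil$ and $h_j=c\delta e^{\chi j}/N$. Hence $\log\mathbb E\tau\sim L^2/(2\chi)$, as expected from small deviation theory [12].

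### 6.3 Nonperiodic Dynamics on the Boundary

Let $n\ge2$, $D=B(0,1)$, $\bar x=0$ and $F=f(x)+\theta$, with $\theta$ in a ball. Let $f$ be any $C^2$ diffeomorphism with $f(0)=0$ and

$$|x|-\tfrac12<|f(x)|<\tfrac12\qquad\text{for }|x|<1.$$

With amplitude less than $1/2$, each ball $B(0,r)$ with $r<1$ reaches a larger ball, and each point of $D$ reaches $0$ in two steps. Hence $\sigma_*=1/2$, $M=X=D$, and Assumption 3 holds.

The boundary executions are the orbits of $2f$ on the unit sphere, and $\Lambda=\partial_r|f|$. These orbits may be chaotic when $n\ge3$. By ergodic optimization [13],

$$\chi_-=\max_\mu\int\log\frac1{\partial_r|f|}\,d\mu,$$

where $\mu$ ranges over the invariant probability measures, and an ergodic measure attains the maximum. Birkhoff's theorem, applied to the inverse map, supplies the execution required in Theorem 11(a). If $\chi_->0$, then

$$\log\mathbb E\tau\sim\frac{n+1}{4\chi_-}\,\log^2\frac1\delta.$$

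### 6.4 A Fold

Keep $D$, $\bar x$ and $F=f(x)+\theta$, but let $f$ be a $C^2$ diffeomorphism with $|f(x)|=\varphi(|x|)$. Suppose that $r-\varphi(r)$ is positive on $(0,1]$ and has a unique maximizer $r_*<1$, with $\varphi''(r_*)=2a>0$. Its maximum is $\sigma_*$.

Put $G(r)=\varphi(r)+\sigma_*-r$. The radii $r_k=|x_k|$ satisfy

$$r_{k+1}-r_k\le G(r_k)+\delta-h_k,$$

and equality can be attained.

In the window $|r-r_*|\le L\sqrt\delta$, each outward step has slack at most $CL^2\delta$. It increases $\int dr/(G+\delta)$ by at most $1+o(1)$. Crossing the window therefore takes at least $(1-o(1))\pi/\sqrt{a\delta}$ such steps. Conversely, the outward path with constant slack $\delta/L$ fails after $(1+o(1))\pi/\sqrt{a\delta}$ steps. Theorem 6 gives

$$\log\mathbb E\tau\sim\frac{n+1}2\cdot\frac\pi{\sqrt{a\delta}}\,\log\frac1\delta.$$

## 7 Conclusions

For smooth return maps that satisfy Assumptions 3 and 4, the time to failure just beyond the certified margin is governed by a deterministic control problem with a logarithmic barrier. That time is at least $\exp(c\log^2(1/\delta))$, so a worst-case certificate retains much of its value after its bound has been exceeded.

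The results concern only the leading term of $\log\mathbb E\tau$, and the Lyapunov formulas are proved only for uncertainty in a ball. Prefactors, grazing impacts, several competing gaits and persistently singular extremals are not treated.

## Appendix: Modification of Paths

**Lemma 13 (Steering).** There is $\ell$, equal to $1$ in the ball case, with the following property. Let $T\ge\ell$, and consider a confined $T$-step path of amplitude at most $\sigma_*$. The derivative of its last state with respect to its parameters has rank $n$. If its two endpoints are displaced by at most $t\le c$, they can be reconnected by changing the parameters by at most $Ct$. The constants depend only on $T$ and the system.

*Proof.* A nonzero vector $p_T$ orthogonal to the range of the derivative defines an extremal whose steps are all singular. Assumption 4 excludes this for large $T$, and for every $T$ in the ball case. These paths form a compact family, so the implicit function theorem applies uniformly. ∎

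The conclusion persists in a neighborhood of that family. For small $\delta$, this neighborhood contains all confined $T$-step paths of amplitude at most $\sigma$. Each block in this paper is modified at most three times, and the constants are chosen so that it stays in the neighborhood.

**Lemma 14 (Recovery).** There are $k_0$ and $\eta_0,\rho_0,c>0$ such that:

1. every point of $B(\bar x,\rho_0)$ ends a path from $\bar x$ with at least one step and amplitude at most $\sigma_*-\eta_0$;
2. for every initial state in $D$ and every $\rho\le\rho_0$, the following event has probability at least $c\rho^n$: the first $k_0$ parameters have norm at most $\sigma_*-\eta_0$, and by time $k_0$ the system has left $D$ or visited $B(\bar x,\rho)$.

*Proof.* Assumption 3 gives a loop at $\bar x$ of amplitude less than $\sigma_*$. Repeat it until it has at least $\ell$ steps. Lemma 13 then gives item 1.

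For $x\in X$, take a path to $\bar x$ of amplitude less than $\sigma_*$, followed by this loop. Its last state is a submersive function of its parameters. For all initial states near $x$, the nearby parameter sequences that end in $B(\bar x,\rho)$ therefore have volume at least $c\rho^n$.

For $x\in D\setminus X$, take a failing path of amplitude less than $\sigma_*$. All nearby initial states and parameters also fail.

Finitely many of these neighborhoods cover $D$. Decrease $\eta_0$ and $\rho_0$ accordingly. The density is bounded below on $\Theta_{\sigma_*-\eta_0}$, which gives item 2. ∎

**Lemma 15 (Erasing loops).** Let $T\ge\ell$. Consider a $T$-blocked path whose blocks are confined, or are small perturbations of confined paths, and let block $j$ have slack at least $r_j$. For small $s$, there is a $T$-blocked path with the same endpoints that consists of:

- some of the original blocks with $r_j<s$, each used at most once;
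- at most $Cs^{-n}$ blocks of slack at least $s/2$, with $C$ independent of $s$.

*Proof.* The endpoints of the blocks lie in a fixed bounded set. Partition it by $Cs^{-n}$ cubes of diameter $cs$, and go through the blocks in order.

If $r_j<s$, keep the block. Otherwise, use Lemma 13 to redirect it to the last block endpoint that lies in the same cube as its own, and resume from there. The redirected block has slack at least $s/2$, and no cube is used for a redirection twice. ∎

The next lemma spreads the slack of a few components over a whole block. Its proof is a constraint qualification argument in the manner of Robinson [14].

**Lemma 16 (Equalizing slack).** Let $\epsilon\in(0,1)$. For every large $T$ there is $c>0$ with the following property. Take a confined $T$-step path with positive slack, and let $r$ be the $\lceil\epsilon dT\rceil$-th largest slack among its $dT$ components. Then a small perturbation of the path has the same endpoints and slack at least $cr$. The truncated cost of the original path is at least $(1-\epsilon)T\log(\eta/r)$.

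*Proof.* At least $(1-\epsilon)dT$ components have slack at most $r$. This proves the last claim.

Take $T\ge\ell$ so large that every $T$-step extremal has fewer than $\epsilon T$ singular steps. Fix a confined base path of amplitude at most $\sigma_*$, and a set $I$ of $\lceil\epsilon dT\rceil$ components. By compactness, it suffices to treat paths near the base path whose components in $I$ have slack at least $r$.

Let $E$ be the derivative of the last state with respect to the parameters, at the base path. Let $I'$ be the set of components outside $I$ that have norm $\sigma_*$ there. Define the convex cone

$$\mathcal C=\{v\in\mathbb R^{mT}\mid\theta^i\cdot v^i\le0\ \text{ for }i\in I'\}.$$

We claim that $E\mathcal C=\mathbb R^n$. Otherwise some $p_T\ne0$ satisfies $p_T\cdot Ev\le0$ on $\mathcal C$. The components of $E^\top p_T$ then vanish outside $I'$, and are nonnegative multiples of $\theta^i$ on $I'$. This defines an extremal in which every step that meets $I$ is singular. There are at least $\epsilon T$ such steps, which is a contradiction.

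Choose $v_0$ with $\theta^i\cdot v_0^i\le-\sigma_*$ on $I'$, and add to it an element of $\mathcal C$ whose image is $-Ev_0$. The sum $v$ satisfies the same inequalities, and $Ev=0$.

On a nearby path, change the parameters by $tv$. If the neighborhood and $t$ are small, the last state moves by an arbitrarily small multiple of $t$. Lemma 13 restores it with a further change of at most $t/4$.

The components in $I'$ now have slack at least $t/2$. Those in $I$ have slack at least $r-Ct$. The others have slack bounded below, because their norms at the base path are less than $\sigma_*$. Taking $t$ to be a small multiple of $r$ completes the proof. ∎

**Lemma 17 (Following a block).** For $T\ge\ell$ there is $c>0$ with the following property. Take a $T$-step path of slack at least $r$, where $r\le1$, that is confined or is a small perturbation of a confined path. Start the system within $cr$ of its first state, and let $\rho\le cr$. With probability at least $c\,r^{\kappa T}\rho^n$, the system is within $\rho$ of the last state after $T$ steps.

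*Proof.* In the box case, use Lemma 13 to join the actual initial state to the last state, changing the parameters by at most $r/4$. The last state is a submersive function of the parameters. Hence the sequences within a further $r/4$ that end in the required ball have volume at least $cr^{mT-n}\rho^n$. Their density is at least $cr^{m\zeta T}$, and the bound follows.

In the ball case, use the deviations $y_1,\dots,y_T$ of the states as coordinates. Require $|y_T|\le\rho$, and $|y_k|\le c\sqrt r$ for $0<k<T$. For each step with $|\theta_k|\ge\sigma_*/4$, require also that

$$|\nu_k\cdot y_{k+1}-\Lambda_k\,\xi_k\cdot y_k|\le cr,$$

where $y_0$ and $y_T$ are replaced by zero. By (3), such a step keeps slack at least $r/2$. The remaining steps have slack bounded below. Each transition density is therefore at least $cr^\zeta$.

Each displayed condition intersects a symmetric convex set of vectors $(y_1,\dots,y_{T-1})$ with a symmetric slab. The linear function that defines the slab is $O(\sqrt r)$ on that set. By Brunn's theorem, the volumes of parallel sections do not increase away from the center. The slab therefore retains a fraction at least $c\sqrt r$ of the volume, and the intersection is again symmetric and convex. The probability is at least

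$$c\,r^{n(T-1)/2}\,r^{T/2}\,r^{\zeta T}\rho^n\ \ge\ c\,r^{\kappa T}\rho^n.\qquad∎$$
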